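# Coverage of Posterior Intervals for Interval-Censored Data Using Mixtures of Dirichlet Processes with Growing Precision

Claude

*Autonomous unpublished manuscript*

### Abstract

Suppose that $n$ lifetimes are known only to lie between inspection times, and that their distribution is given a mixture of Dirichlet processes prior with precision $M$. We find the large-sample behavior of the posterior at an interior point of the inspection range when $n^{1/3}\ll M\ll n$. We assume separated inspection times with continuous densities, a smooth lifetime distribution, and a smooth compact centering family with a unique Kullback–Leibler closest member. The family need not contain the truth. For $n^{1/3}\ll M\ll n^{3/5}$, the posterior is asymptotically normal in total variation, at the faster than cube-root rate $(Mn)^{-1/4}$, and its variance is twice the sampling variance of its median. Consequently the 95% posterior interval has limiting coverage 99.4%, and the 83.4% interval is an asymptotically exact 95% confidence interval. These numbers depend on neither the inspection scheme nor the family. When $M$ is of order $n^{3/5}$, the rate is $n^{-2/5}$ and an explicit bias appears. For larger $M=o(n)$, coverage tends to zero wherever this bias is nonzero.

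## 1 Introduction

In many follow-up studies a subject is examined on a few occasions, and all that is learned about the lifetime is the interval $A$ between examinations in which it falls. A Bayesian analysis can be based on a mixture of Dirichlet processes (Ferguson 1973, Antoniak 1974). One draws $\theta$ from a prior $\nu$, and then draws the lifetime distribution $F$ from the Dirichlet process with parameter $MH_\theta$, where $\{H_\theta\}$ is a parametric family and $M>0$.

Doss and Huffer (2003), building on Doss (1994), developed Monte Carlo methods for this posterior. They used them to produce probability limits for $F(t)$ and for quantiles, and to compare two treatments. They showed numerically that the estimates pass from a nonparametric fit to a parametric fit as $M$ increases. Their analysis leaves open whether the limits have any frequentist validity, how $M$ should be chosen, and whether an intermediate $M$ improves on both extremes.

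For right-censored data, the validity of posterior intervals follows from the Bernstein–von Mises theorem of Kim and Lee (2004). Interval censoring is harder, because the posterior is not conjugate and $F(t)$ cannot be estimated at rate $n^{-1/2}$. Ghosal and van der Vaart (2007) obtained the global contraction rate $(\log n/n)^{1/3}$ for a Dirichlet prior. Jongbloed, van der Meulen, and Pang (2019) proved consistency for concave $F$. Chae (2023) proved a Bernstein–von Mises theorem for current status data (one inspection per subject) on a sufficiently sparse grid. We know of no published limit law for the posterior when inspection times are continuously distributed.

On the frequentist side, the nonparametric maximum likelihood estimator has a non-normal cube-root limit for one inspection, and for two separated inspections (Groeneboom 1996). See Groeneboom (2025) for the difficulties with several inspections. Cube-root confidence intervals are available from likelihood and pseudolikelihood ratios (Banerjee and Wellner 2001, Sen and Banerjee 2007). Smoothed estimators attain the rate $n^{-2/5}$ (Groeneboom, Jongbloed, and Witte 2010, Groeneboom 2014).

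In this paper we answer the three questions above for $n^{1/3}\ll M\ll n$. We allow a random number of separated inspections per subject, under the regularity conditions of Section 2.1. The posterior acts locally as a Gaussian smoother with bandwidth of order $(M/n)^{1/2}$. For $n^{1/3}\ll M\ll n^{3/5}$ it is more accurate than the cube-root rate, even if the parametric family is wrong. In that range a fixed change of nominal level turns its intervals into asymptotically exact confidence intervals, and no density, information or variance has to be estimated.

Similar smoothing behavior and conservative coverage are known for Gaussian priors in Gaussian regression, where the posterior is explicit (Sniekers and van der Vaart 2015, Yang, Bhattacharya, and Pati 2017; see also Silverman 1984). Chakraborty and Ghosal (2021) recalibrated nominal levels for a projection posterior in monotone regression. Here the difficulty is to prove that a pure-jump prior and a nonlinear, nonlocal likelihood produce a Gaussian limit as soon as $M/n^{1/3}\to\infty$. We use perturbation in a least favorable direction, as in Castillo and Rousseau (2015). We also use an induction on spatial scales, an idea familiar from Coulomb gases (Leblé 2017).

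Section 2 states the results. Section 3 contains two deterministic lemmas. Section 4 establishes local concentration of the posterior, and Section 5 proves the limit theorem. Section 6 discusses the choice of $M$.

## 2 The Model and the Main Results

The lifetimes are iid from a continuous distribution $F_0$. Each subject has inspection times $T_1<\dots<T_K$, with $K\ge1$ possibly random. These are independent of the lifetime and iid across subjects. We observe the intervals $A_1,\dots,A_n$, so the likelihood is $\prod_iF(A_i)$. We write $\mathcal L_{\mathbf{data}}$ for a posterior law.

### 2.1 Assumptions

The inspections lie in a compact interval on which $F_0$ is strictly increasing and stays inside $(0,1)$. For the analysis we transform time by $F_0$. The true distribution function then becomes the identity on $[0,1]$, and the inspection range becomes $J=[\tau_1,\tau_2]\subset(0,1)$. We put $T_0=0$ and $T_{K+1}=1$.

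The posterior of $\theta$, and of $F$ on $J$, depends on $H_\theta$ only through its distribution function on $J$. We may therefore spread the mass of $H_\theta$ uniformly over each of the two tails $[0,\tau_1)$ and $(\tau_2,1]$. Let $h_\theta$ be the resulting density. On $J$ it is the ratio of the densities of $H_\theta$ and $F_0$.

**(A1)** There is a $\delta>0$ such that all the gaps $T_{j+1}-T_j$ are at least $\delta$. The densities $g_0$ of $T_1$ and $g_1$ of $T_K$ are continuous on $J$. The intensity $g_2$ of the consecutive pairs $(T_j,T_{j+1})$, $1\le j<K$, is continuous on $J^2$. With
$$\Gamma(x,z)=\frac{g_2(x,z)+g_2(z,x)}{|x-z|},\qquad a(x)=\frac{g_0(x)}{x}+\frac{g_1(x)}{1-x}+\int_J\Gamma(x,z)\,dz,$$
the function $a$ is positive on $J$.

**(A2)** The parameter set $\Theta$ is compact. The function $h_\theta(x)$ is positive, and it and its derivative in $x$ are jointly continuous on $\Theta\times J$. Its two tail values are positive and continuous in $\theta$. The divergence $\mathcal K(\theta)=\int_0^1h_\theta\log h_\theta$ has a unique minimizer $\theta^*$, which lies in the support of $\nu$.

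Fix $t$ in the interior of $J$, and write $h=h_{\theta^*}$ and $\Gamma\varphi(x)=\int_J\Gamma(x,z)\varphi(z)\,dz$. Let $\psi$ be the solution on $J$ of
$$a\psi-\Gamma\psi=\Gamma(\cdot,t)/a(t). \tag{2.1}$$
It is unique and continuous by (2.4) and (2.5) below. Define
$$\sigma^2=\frac1{2\{Mn\,a(t)h(t)\}^{1/2}},\qquad b=\Big\{\frac{Mh(t)}{n\,a(t)}\Big\}^{1/2},\qquad \beta=-\frac{h'(t)}{a(t)}-\int\psi\,dh. \tag{2.2}$$
The Stieltjes measure $dh$ includes the jumps of $h$ at $\tau_1$ and $\tau_2$. For current status data, $\Gamma=0$, $a(x)=g_0(x)/\{x(1-x)\}$ and $\beta=-h'(t)/a(t)$.

### 2.2 The Limit Theorem

On the transformed scale the true value of $F(x)$ is $x$.

**Theorem 1** *Assume (A1) and (A2), and let $M=M_n$ satisfy $M/n^{1/3}\to\infty$ and $M/n\to0$.*

*(a) The posterior of $\theta$ converges in probability to the point mass at $\theta^*$.*

*(b) Suppose that $M=O(n^{3/5})$. Fix distinct real numbers $y_1,\dots,y_q$, and put*
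$$t_j=t+y_jb,\qquad \Sigma_{jl}=e^{-|y_j-y_l|},\qquad \widetilde\Sigma_{jl}=\tfrac12(1+|y_j-y_l|)\,e^{-|y_j-y_l|}.$$
*There are random vectors $W_n$, functions of the data, such that $W_n\to N(0,\widetilde\Sigma)$ in distribution and*
$$\Big\|\mathcal L_{\mathbf{data}}\Big(\Big\{\frac{F(t_j)-t_j-\beta M/n}{\sigma}\Big\}_{j\le q}\Big)-N(W_n,\Sigma)\Big\|_{TV}\to0\quad\text{in probability.}$$

*(c) Suppose that $M/n^{3/5}\to\infty$. Then the posterior of $(n/M)\{F(t)-t\}$ converges in probability to the point mass at $\beta$.*

The condition $M/n^{1/3}\to\infty$ is necessary for (b) with $q=2$. Indeed, take $y_1=0$ and $y_2=1$. Then (b) gives $\{F(t_2)-F(t_1)-b\}/\sigma$ a nondegenerate normal limit. By monotonicity this variable is at least $-b/\sigma$, and $b/\sigma$ is of order $(M^3/n)^{1/4}$.

**Corollary 1** *Under the assumptions of Theorem 1, consider the equal-tailed posterior interval for $F(t)$ of level $2\Phi(z)-1$, where $z>0$.*

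*(a) If $M=o(n^{3/5})$, its length is $\{2z+o_P(1)\}\sigma$, and its coverage tends to $2\Phi(\sqrt2z)-1$. The error of the posterior median, divided by $\sigma$, tends to $N(0,1/2)$.*

*(b) If $M/n^{3/5}\to c\in(0,\infty)$, its coverage tends to*
$$\Phi(\sqrt2(z-\mu))+\Phi(\sqrt2(z+\mu))-1,\qquad \mu=\beta c^{5/4}\{4a(t)h(t)\}^{1/4}.$$

*(c) If $M/n^{3/5}\to\infty$ and $\beta\ne0$, its coverage tends to zero.*

*Proof.* In the first two cases, Theorem 1(b) with $q=1$ and $y_1=0$ shows that the posterior quantile of order $\Phi(z)$ is $t+\beta M/n+\sigma\{W_n+z+o_P(1)\}$, for every real $z$. In the third case both endpoints equal $t+\{\beta+o_P(1)\}M/n$. ∎

### 2.3 Notation for the Proofs

Three scales appear:
$$\varepsilon=(Mn)^{-1/4},\qquad \eta=n^{-1/3},\qquad w=(M/n)^{1/2}.$$
Our hypotheses give $\varepsilon\ll\eta\ll w\ll1$. We often use
$$nw\varepsilon^2=1,\qquad M\varepsilon^2=w,\qquad M\eta=(w/\eta)^2,\qquad \varepsilon^2/\eta=\eta^2/w=o(\varepsilon). \tag{2.3}$$

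The constants $c$ and $C$, and those implicit in $\lesssim$, do not depend on $n$ or $\theta$, and $n$ is assumed large. From now on $E$, $O_P$ and $o_P$ refer to the joint law of the data and a posterior draw $(\theta,F)$.

Let $P$ be the law of an observed interval $A=(L,R]$. Write $|A|=R-L$ and $\varphi(A)=\varphi(R)-\varphi(L)$. Test functions $\varphi$ vanish at 0 and 1.

Given the inspection times, each gap is observed with probability equal to its length. The increments of $\varphi$ over the gaps sum to zero, their partial sums are the values $\varphi(T_j)$, and there are at most $1/\delta$ gaps. Hence
$$P[\varphi(A)/|A|]=0,\qquad P[\varphi(A)^2]\ge c\int_J\varphi^2. \tag{2.4}$$
If $\kappa(A)|A|^2\to1$ uniformly, then expanding the product gives
$$P[\kappa(A)\varphi_1(A)\varphi_2(A)]=\int_J\varphi_1(a_n\varphi_2-\Gamma_n\varphi_2), \tag{2.5}$$
where $a_n\to a$ and $\Gamma_n\to\Gamma$ uniformly. We set $a_n$ and $\Gamma_n$ equal to zero off $J$.

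## 3 Two Deterministic Lemmas

### 3.1 The Least Favorable Direction

Let $\lambda$ be a function with $c\le\lambda/M\le C$, and let $\kappa$ be as in (2.5). On $H_0^1[0,1]$ define the inner product
$$\langle\varphi_1,\varphi_2\rangle=\int\lambda\varphi_1'\varphi_2'+nP[\kappa(A)\varphi_1(A)\varphi_2(A)]. \tag{3.1}$$
For $x\in J$, let $u^x$ be the function satisfying $\langle u^x,\varphi\rangle=\varphi(x)$ for all $\varphi$. Put
$$\omega_x(z)=w+\frac{w^2}{(w+|z-x|)^2},$$
so that $\int\omega_x\lesssim w$.

**Lemma 1** *(i) We have $|u^x|\lesssim\varepsilon^2\omega_x$ on $J$, uniformly in $x\in J$.*

*(ii) If $x=x_n\to t$, then $|u^x|+w|(u^x)'|\lesssim\varepsilon^2\omega_x$ on $[0,1]$. Moreover $u^x=G^x+\{\psi+o(1)\}/n$ uniformly on $J$, where $0\le G^x(z)\lesssim\varepsilon^2e^{-c|z-x|/w}$ and $n\int_JG^x\to1/a(t)$.*

*(iii) If also $x-t=O(w)$, and $\lambda/M\to h(t)$ uniformly on each interval $[t-Cw,t+Cw]$, then uniformly on $J$,*
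$$u^x(z)=\sigma^2e^{-|z-x|/b}+\psi(z)/n+o(\varepsilon^2\omega_x(z)).$$

*Proof.* Let $G=G^x\ge0$ solve $-(\lambda G')'+na_nG=\delta_x$ with zero boundary values. For $x\in J$,
$$\varphi(x)^2\lesssim w\int\varphi'^2+w^{-1}\int_J\varphi^2=\varepsilon^2\Big(M\int\varphi'^2+n\int_J\varphi^2\Big).$$
Taking $\varphi=G$ gives $G(x)\lesssim\varepsilon^2$.

In the bi-Lipschitz coordinate $M\int dz/\lambda$, the function $G$ is convex on each side of $x$, and so it decreases away from $x$. In that coordinate it satisfies $G''\ge cw^{-2}G$ on $J\setminus\{x\}$. Comparison with a hyperbolic cosine gives $G(z)\lesssim\varepsilon^2e^{-c|z-x|/w}$ on $J$.

On each tail, $\lambda G'$ is a constant of size $O(M\varepsilon^2)=O(w)$. Integrating the equation gives $n\int a_nG=1+O(w)$. Therefore
$$n\int_JG^x=1/a(x)+o(1)\quad\text{uniformly in }x\in J. \tag{3.2}$$

Put $u=u^x$ and $u_1=u-G^x$. Then $\langle u_1,\varphi\rangle=n\int\varphi\,\Gamma_nG^x$. Taking $\varphi=u_1$ and using (2.4) gives $\|u_1\|_{L^2(J)}\lesssim1/n$. Thus $f=n\Gamma_nu$ is bounded, and is within $o(1)$ of an equicontinuous family.

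Since $-(\lambda u_1')'+na_nu_1=f$, we have $u_1(z)=\int_JG^zf$. By (3.2),
$$nu_1=f/a+o(1)\quad\text{uniformly on }J.$$
This proves (i), because $1/n=\varepsilon^2w$. If $x\to t$, every uniform limit point of $nu_1$ solves (2.1), so $nu_1\to\psi$.

On each tail $u$ is monotone, so when $x\to t$ the bound in (i) extends to $[0,1]$. Away from $x$ we have
$$|(\lambda u')'|=n|a_nu-\Gamma_nu|\lesssim\omega_x/w.$$
Any interval of length $w$ on one side of $x$ contains a point where $|\lambda u'|\lesssim M\varepsilon^2\omega_x/w=\omega_x$. These two bounds give $|u'|\lesssim\omega_x/M$, which completes (ii).

For (iii), the functions $\varepsilon^{-2}G^x(x+wy)$ are bounded and equicontinuous. Each limit point is the unique bounded solution of $-h(t)U''+a(t)U=\delta_0$. This identifies the leading term on $|z-x|\le Cw$, and exponential decay handles the rest. ∎

### 3.2 The Center of the Posterior Given θ

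We shall expand the posterior around a penalized version of the true distribution.

**Lemma 2** *For each $\theta$ there is a distribution function $F_\theta$ with density $h_\theta/\pi$, where $\pi=\pi_\theta$ is Lipschitz and constant on each tail, such that*
$$M\int\pi\,d\varphi+nP[\varphi(A)/F_\theta(A)]=0 \tag{3.3}$$
*for all right-continuous test functions of bounded variation. With $\rho=F_\theta-\mathrm{id}$, we have uniformly in $\theta$*
$$c\le\pi\le C,\qquad |\pi'|\lesssim1/w,\qquad \|\rho\|_\infty\lesssim w,\qquad \int_J\rho^2=o(w^2).$$
*If $\theta\to\theta^*$ and $x\to t$, then $\rho(x)=\{\beta+o(1)\}w^2$ and $\pi(x)\to h(t)$.*

*Proof.* Let $F_\theta$ minimize the lower semicontinuous functional
$$M\,\mathrm{KL}(H_\theta\|F)+nP\log\{|A|/F(A)\}$$
over probability measures on $[0,1]$, an interval starting at 0 being taken closed. Comparison with the identity, Pinsker's inequality and (2.4) give
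$$c\int_J\rho^2\le w^2\{\mathcal K(\theta)-\mathrm{KL}(H_\theta\|F_\theta)\}. \tag{3.4}$$

Take any subsequence along which $\theta$ converges and $F_\theta$ converges weakly. By (3.4) the limit equals the identity inside $J$. By lower semicontinuity, its divergence is at most that of the identity. Since $h_\theta$ is constant on each tail, the identity is the only such distribution. Thus $\|\rho\|_\infty\to0$, and the braces in (3.4) tend to zero. It follows that $\int_J\rho^2=o(w^2)$, and that $\zeta:=\int_J|\rho|=o(w)$. Also $F_\theta(A)\ge\delta/2$.

Define the Lipschitz function $\pi$ by
$$M\pi(x)=n+M-nP[1(x\in A)/F_\theta(A)].$$
Then (3.3) follows from Fubini's theorem. Perturbing $dF_\theta$ by a bounded factor and renormalizing shows that $\pi\,dF_\theta=h_\theta\,dx$. Hence $\pi\ge0$. On the tails $\pi$ is constant and equals $h_\theta\{1+o(1)\}$.

By (2.4), (2.5) and (3.3), with $\kappa=1/\{|A|F_\theta(A)\}$,
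$$-w^2\pi'=a_n\rho-\Gamma_n\rho=a_n\rho+O(\zeta)\quad\text{on }J. \tag{3.5}$$
Consider a component of $\{\pi>2\sup h_\theta\}$. It lies in $J$, and $\rho'\le-1/2$ on it. Let $\bar x$ maximize $\pi$ there.

Suppose that $\rho(\bar x)\ge0$. To the left of $\bar x$ within the component, (3.5) gives $\pi'\le0$, except on an interval of length $O(\zeta)$ on which $\pi'\lesssim\zeta/w^2$. Hence $\pi(\bar x)\le2\sup h_\theta+o(1)$. If $\rho(\bar x)<0$, argue to the right instead.

On a component of $\{\pi<\frac12\inf h_\theta\}$ we have $d\rho\ge dx$, and the same argument gives $\pi\ge\frac12\inf h_\theta-o(1)$. Thus $c\le\pi\le C$, and $F_\theta$ has density $h_\theta/\pi$.

Substituting $\pi=h_\theta-\pi\rho'$ into (3.3) gives $\langle\rho,\varphi\rangle=-M\int\varphi\,dh_\theta$, for the form (3.1) with $\lambda=M\pi$ and the present $\kappa$. Therefore
$$\rho(x)=-M\int u^x\,dh_\theta .$$
By Lemma 1(i), $|\rho|\lesssim w$ on $J$, and hence on the tails, where $\rho$ is linear. The same bound gives $|\rho|\lesssim w^2$ near $t$. Lemma 1(ii) gives the limit $\beta$.

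Finally, (3.5) gives $|\pi'|\lesssim1/w$ everywhere, and $|\pi'|=o(1/w)$ near $t$. Near $t$, the average of $\rho'=h_\theta/\pi-1$ over an interval of length $w$ is $O(w)$. Hence $\pi(x)\to h(t)$. ∎

## 4 Concentration of the Posterior

Put $e=F-F_\theta$ and $\omega=\omega_t$. A *grid* is a deterministic partition $0=x_0<\dots<x_N=1$ into cells $I_k=(x_{k-1},x_k]$ with lengths in $[\eta,4\eta]$. We fix a *base grid* with lengths in $[\eta,2\eta]$ that has $t_1,\dots,t_q$ among its knots. Constants do not depend on the grid.

We write $e_k=e(x_k)$ and $\Delta e_k=e_k-e_{k-1}$, and similarly for other functions, except that $\pi_k$ is defined separately below. The symbol $\sum'$ denotes a sum over the cells that meet $J$.

### 4.1 Bounds for the Empirical Process

Let $\mathbb G=\sum_i\delta_{A_i}-nP$. Let $\|\varphi\|_I$ be the supremum plus the total variation of $\varphi$ on $I$, and let $\|\varphi\|$ be the same norm on $[0,1]$. Let $x$ denote either the left or the right endpoint of $A$, and let $x'$ denote the other endpoint.

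For an interval $I$ containing neither 0 nor 1, consider the events $\{x\in I',\,x'\in I''\}$, where $I'\subset I$ and $I''$ are intervals. They form a VC class whose envelope has probability $O(|I|)$. For a VC class, the second moment of $\sup|\mathbb G|$ is at most a constant times $n$ times the second moment of the envelope (van der Vaart and Wellner 1996, Theorem 2.14.1). So the supremum over our class is at most $\xi(I)(n|I|)^{1/2}$, where $\xi(I)$ depends only on the data and $E\xi(I)^2\lesssim1$.

A function of bounded variation is a signed mixture of indicators of intervals. Let $\kappa$ be a product of a bounded number of factors $|A|^{-1}$ and $F_\theta(A)^{-1}$. By Lemma 2, $\kappa$ extends to $[0,1]^2$ with bounded first and mixed derivatives. It is therefore a mixture of indicators of rectangles, with bounded total weight. Consequently
$$\big|\mathbb G[\kappa\,\varphi_1(x)1(x\in I)\varphi_2(x')]\big|\lesssim\|\varphi_1\|_I\,\|\varphi_2\|\,\xi(I)(n|I|)^{1/2}, \tag{4.1}$$
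simultaneously for all $\theta$, $\varphi_1$ and $\varphi_2$. For a grid cell, $(n|I_k|)^{1/2}\lesssim1/\eta$, and we write $\xi_k=\xi(I_k)$.

Put $m_k=|e_{k-1}|+|e_k|+\eta$. Since $F$ is monotone and $F_\theta$ is Lipschitz, $\|e\|_{I_k}\lesssim m_k$ and $\|e\|\lesssim1$. For the same reason, at interior knots,
$$\eta|e_k|^s\lesssim\int_{x_k-\eta}^{x_k+\eta}|e|^s+\eta^{1+s},\qquad s=1,2. \tag{4.2}$$

Let $\delta_0$ be half the distance from $t$ to the boundary of $J$. For $w\le r\le1$ define
$$d_r(x)=r+\min(|x-t|,\delta_0),\qquad \chi_r=(r/d_r)^2.$$
Let $\chi$ be $\chi_r$, or else let $\chi\equiv1$ and $r=1$. For every $\zeta>0$,
$$\eta^{-1}{\sum}'\chi_k(1+\xi_k)m_k\le\zeta n\int_J\chi e^2+\mathcal R. \tag{4.3}$$
Here and below, $\mathcal R$ is a nonnegative function of the data with $E\mathcal R\lesssim r/\eta$, the constant depending on $\zeta$. To prove (4.3), use Young's inequality, (4.2) and $\sum\chi_k\lesssim r/\eta$. On the boundedly many cells next to $\tau_1$ or $\tau_2$, use instead $m_k\lesssim1$ and $\chi_k\lesssim r^2$.

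### 4.2 The Score on a Grid

Let $p_k=F(I_k)$, and let $S_k=\{F-F(x_{k-1})\}/p_k$ be the *shape* of $F$ on $I_k$. Under the prior given $\theta$, the vector $(p_k)$ is Dirichlet and independent of the shapes.

Condition on the data, $\theta$ and the shapes. The knot values $F(x_1),\dots,F(x_{N-1})$ then have density proportional to $e^{-\Lambda}$, where
$$\Lambda=-\sum_kc_k\log p_k-\sum_i\log F(A_i),\qquad c_k=MH_\theta(I_k)-1.$$
Since $c_k\to\infty$, this density is $C^1$ when extended by zero outside the simplex.

Moving the knot values in a direction $v$, with $v_0=v_N=0$, moves $F$ in the direction $\tilde v$ that equals $v_{k-1}+S_k\Delta v_k$ on $I_k$. Put $\pi_k=\int_{I_k}\pi\,dS_k$. Applying (3.3) to $\tilde v$ gives the exact identity
$$\partial_v\Lambda=\sum_k\Big(M\pi_k-\frac{c_k}{p_k}\Big)\Delta v_k-\mathbb G\Big[\frac{\tilde v(A)}{F_\theta(A)}\Big]+\sum_i\frac{\tilde v(A_i)e(A_i)}{F_\theta(A_i)F(A_i)}. \tag{4.4}$$

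Let $\ell_k=F_\theta(I_k)\asymp\eta$ and $\ell_k^*=c_k/(M\pi_k)$. Since $c_k+1=M\int_{I_k}\pi\,dF_\theta$, Lemma 2 gives $\ell_k^*=\ell_k\{1+O(\eta/w)\}$. Thus $M(\ell_k^*-\ell_k)^2/\ell_k\lesssim1$. Define
$$Q_k=1+\frac{M(p_k-\ell_k)^2}{p_k},\qquad \Psi_k(\vartheta)=M\pi_k\frac{(p_k-\ell_k^*)\{p_k-(1+\vartheta)\ell_k\}}{p_k}.$$
Treating $p_k<\ell_k/4$ and $p_k\ge\ell_k/4$ separately, we find
$$\Psi_k(\vartheta)\ge cQ_k-C-CM\eta\vartheta^2\quad(|\vartheta|\le\tfrac12),\qquad |\Psi_k(0)|\lesssim Q_k. \tag{4.5}$$
From the definition of $Q_k$ and (2.3),
$$|\Delta e_k|\lesssim Q_k\eta^2/w,\qquad p_k\gtrsim\eta\min(1,M\eta/Q_k). \tag{4.6}$$

### 4.3 A Local Bound

**Lemma 3** *On the base grid,*
$$\|e\|_\infty=o_P(1),\quad \int_Je^2=O_P(\eta^2),\quad \int_J\omega e^2=O_P(w\eta^2),\quad \sum\omega_kQ_k=O_P(w/\eta), \tag{4.7}$$
*and*
$${\sum}'\omega_k\int_{I_k}|e(x)-e_{k-1}|\,dx=O_P(\eta^2). \tag{4.8}$$

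*Proof. Step 1: a global bound.* On any grid take $v_k=e_k$. The first sum in (4.4) is then $\sum\Psi_k(0)$, and $|\tilde v-e|\lesssim\eta$.

Each term of the last sum is at least $ce(A_i)^2-C\eta^2$. When $F(A_i)\ge\delta/4$, this follows from Young's inequality. Otherwise $e(A_i)\le-\delta/4$, so the numerator is at least $e(A_i)^2/2$ and the denominator is at most 1.

By (2.4) and (4.1), the last two terms of (4.4) together are at least
$$cn\int_Je^2-C\eta^{-1}{\sum}'\xi_km_k-C/\eta.$$
Now (4.3) and (4.5) give $\partial_v\Lambda\ge c(\sum Q_k+n\int_Je^2)-\mathcal R$. Integration by parts gives $E\,\partial_v\Lambda=\operatorname{div}v=N-1$. Hence
$$E\Big[\sum Q_k+n\int_Je^2\Big]\lesssim1/\eta. \tag{4.9}$$
By (4.6), $E\sum|\Delta e_k|\lesssim\eta/w$. This proves the first two assertions of (4.7).

*Step 2: a weighted bound.* Let $c_1\le1$ be a small constant, let $\delta_1=\min(\delta/10,c_1\delta_0)$, and fix $B>0$. Define the event
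$$\mathcal G_r=\Big\{|e(x)|\le\min(c_1d_r(x),\delta_1)\text{ for all }x,\ \ \int_J|e|\le B\eta\Big\},$$
which does not depend on the grid. We claim that for a large constant $C_0$, for every grid, and for $C_0w\le r\le1$,
$$E\Big[1_{\mathcal G_r}\Big(\sum\chi_r(x_k)Q_k+n\int_J\chi_re^2\Big)\Big]\lesssim r/\eta. \tag{4.10}$$
Constants in the rest of this proof may depend on $B$.

By (4.2), $\mathcal G_r$ is contained in the polytope $\mathcal C$ of knot values defined by
$$|e_k|\le\min(c_1d_r(x_k),\delta_1)\ \text{ for all }k,\qquad \sum_{k:\,[x_k-\eta,x_k+\eta]\subset J}|e_k|\le C(1+B).$$
On $\mathcal C$ we have $\int_J|e|\lesssim\eta$ and $F(A_i)\ge\delta/4$.

Take $\chi=\chi_r$ and $v_k=\chi_ke_k$. Each $v_k$ has the sign of $e_k$, so $v$ has nonnegative outward flux through the boundary of $\mathcal C$. The divergence theorem gives
$$E[1_{\mathcal C}\,\partial_v\Lambda]\le\sum\chi_k\lesssim r/\eta. \tag{4.11}$$
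We bound the three terms of (4.4) from below on $\mathcal C$.

For the first term, write
$$\Delta v_k=\chi_k\{p_k-(1+\vartheta_k)\ell_k\},\qquad \vartheta_k=-\frac{e_{k-1}\Delta\chi_k}{\chi_k\ell_k}.$$
Then $|\vartheta_k|\le C|e_{k-1}|/d_r(x_{k-1})$, which is at most $1/2$ by the choice of $c_1$. Also $\vartheta_k=0$ unless $I_k$ meets $(t-\delta_0,t+\delta_0)$. The first term equals $\sum\chi_k\Psi_k(\vartheta_k)$, and
$$M\eta\vartheta_k^2\le CC_0^{-2}n\eta e_{k-1}^2.$$
By (4.2) and (4.5), this term is at least
$$c\sum\chi_kQ_k-CC_0^{-2}n\int_J\chi e^2-Cr/\eta.$$

By (4.1), the second term is at most $C\eta^{-1}\sum'\chi_k\xi_km_k$ in absolute value.

For the third term, note that $\tilde v=\chi e+O(\chi\eta)$ on $\mathcal C$, and that the denominators are bounded above and below. The numerator is the sum, over the endpoints $x$ of $A_i$ that lie in $J$, of $\tilde v(x)\{e(x)-e(x')\}$. For $x\in I_k$ this is at least
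$$\chi(x)e(x)^2-C\chi_km_k\{\eta+|e(x')|\}.$$
Summing over the observed endpoints in $I_k$ and using (A1) and (4.1), we obtain
$$\sum\chi(x)e(x)^2\ge cn\int_{I_k\cap J}\chi e^2-C\chi_km_k\xi_k/\eta,$$
$$\sum\{\eta+|e(x')|\}\lesssim n\eta\Big(\eta+\int_J|e|\Big)+\xi_k/\eta\lesssim(1+\xi_k)/\eta.$$

Choose $C_0$ large, and apply (4.3) with $\zeta$ small. On $\mathcal C$ we get
$$\partial_v\Lambda\ge c\Big(\sum\chi_kQ_k+n\int_J\chi e^2\Big)-\mathcal R.$$
Together with (4.11), this proves (4.10).

*Step 3: induction on the scale.* On $\mathcal G_r\setminus\mathcal G_{r/2}$ there is an $x$ with $|x-t|<\delta_0$ and $|e(x)|\ge c_1d_r(x)/2$. By monotonicity, $|e|\ge|e(x)|/2$ on an adjacent subinterval of $J$ of length $cd_r(x)$. Thus $\int_J\chi_re^2\gtrsim r^3$.

By (4.10), the event $\mathcal G_r\setminus\mathcal G_{r/2}$ has probability $O(\eta^2/r^2)$. The sum of these probabilities over $r=2^{-j}\ge C_0w$ is $O(\eta^2/w^2)=o(1)$.

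By Step 1, $\mathcal G_1$ has probability as close to 1 as we wish when $B$ and $n$ are large. The same is therefore true of $\mathcal G=\mathcal G_r$ for the dyadic $r\in[C_0w,2C_0w)$. Since $\omega\le w+\chi_r$, (4.9) and (4.10) give, for every grid,
$$E\Big[1_{\mathcal G}\Big(\sum\omega_kQ_k+n\int_J\omega e^2\Big)\Big]\lesssim w/\eta.$$
This completes the proof of (4.7). By (4.6) we also have, for every grid,
$$E\Big[1_{\mathcal G}\sum\omega_k|\Delta e_k|\Big]\lesssim\eta. \tag{4.12}$$

*Step 4: behavior within cells.* In the base grid put $x_k(y)=x_{k-1}+y|I_k|$ for $0\le y\le1$. As $k$ runs over one residue class modulo 3, the points $x_{k-2}$ and $x_k(y)$ near $J$ are consecutive knots of another grid. Apply (4.12) to these three grids and to the base grid. We obtain, uniformly in $y$,
$$E\Big[1_{\mathcal G}{\sum}'\omega_k|e(x_k(y))-e_{k-1}|\Big]\lesssim\eta.$$
Integration over $y$ gives (4.8). ∎

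## 5 Proof of Theorem 1

### 5.1 The Mixing Parameter

Let $\mathrm{LR}(F)=\prod_iF(A_i)/|A_i|$, which has expectation 1 for every fixed $F$. By Lemmas 2 and 3, $\|F-\mathrm{id}\|_\infty=o_P(1)$.

Consider a partition into $N$ cells with masses $\alpha_k=H_\theta(I_k)\ge1/M$. By Stirling's formula, the prior density of $(p_k)$ given $\theta$ is
$$\exp\Big\{-M\sum\alpha_k\log\frac{\alpha_k}{p_k}+O(N)\Big\}\,M^{-1/2}\prod\frac{(M\alpha_k)^{1/2}}{p_k}. \tag{5.1}$$
The exponent is the large deviation rate of Lynch and Sethuraman (1987).

Fix $\gamma>0$. Applying (5.1) to a fixed fine partition shows that, for some $\zeta>0$ and uniformly in $\theta$, the event $\|F-\mathrm{id}\|_\infty\le\zeta$ has prior probability at most $e^{-M\{\mathcal K(\theta)-\gamma\}}$.

For a lower bound, use the base grid and the box $|F(x_k)-x_k|\le1/M$. On this box $p_k/|I_k|\to1$ uniformly. By (5.1) and Jensen's inequality, its prior probability given $\theta$ is at least
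$$\exp\{-M\mathcal K(\theta)-o(M)-C\eta^{-1}\log(M\eta)\}=e^{-M\mathcal K(\theta)-o(M)}.$$
On the box, $\|F-\mathrm{id}\|_{I_k}\lesssim\eta$ for every $k$. The inequality $\log(1+y)\ge y-y^2$ for small $y$, together with (2.4) and (4.1), gives
$$\log\mathrm{LR}(F)\ge-O_P(1/\eta)=-o_P(M)$$
uniformly on the box. Since $\theta^*$ is in the support of $\nu$, the prior mean of $\mathrm{LR}$ exceeds $e^{-M\{\mathcal K(\theta^*)+\gamma\}}$ with probability tending to 1.

Outside any neighborhood of $\theta^*$ we have $\mathcal K\ge\mathcal K(\theta^*)+3\gamma$ for small $\gamma$. By Fubini's theorem and Markov's inequality, the posterior probability that $\theta$ lies outside the neighborhood while $\|F-\mathrm{id}\|_\infty\le\zeta$ tends to zero. This proves (a).

### 5.2 Linearizing the Score

We now use the base grid. Let $u_j=u^{t_j}$ be the functions of Lemma 1 for the choices
$$\lambda=M\pi(x_k)|I_k|/\ell_k\ \text{ on }I_k,\qquad \kappa=F_\theta(A)^{-2}.$$
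By Lemma 2, part (iii) of Lemma 1 applies when $\theta\to\theta^*$. Put $V_j=\mathbb G[u_j(A)/F_\theta(A)]$.

**Lemma 4** *We have $\partial_{u_j}\Lambda=e(t_j)-V_j+o_P(\varepsilon)$. For each fixed $z_0$, this remains true uniformly over $|z|\le z_0$ if $F$ is replaced by $F+\varepsilon^{-1}\sum_lz_l\tilde u_l$.*

*Proof.* Write $u=u_j$. Let $\bar e$ be the piecewise linear interpolant of the $e_k$, and let $\tilde e$ be their interpolant by the shapes. Lemmas 1 and 3 and (4.6) give
$$|\Delta u_k|+\|\tilde u-u\|_{I_k}\lesssim\eta\varepsilon^2\omega_k/w,\qquad \|\tilde u\|\lesssim\varepsilon^2,$$
$$\sum\omega_k|\Delta e_k|=O_P(\eta),\qquad \int_J\omega(|e-\bar e|+|e-\tilde e|)=O_P(\eta^2).$$
Also ${\sum}'\xi_km_k=O_P(1)$ by (4.3). We show that each error below is $O_P(\eta^2/w)$, which suffices by (2.3).

For the first term of (4.4), use the identity
$$M\pi_k-\frac{c_k}{p_k}=\frac{M\pi_k\Delta e_k}{\ell_k}+\frac{M\pi_k\ell_k-c_k}{\ell_k}-\frac{\Psi_k(0)}{\ell_k}.$$
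Multiply by $\Delta u_k$ and sum. In the first part, replacing $\pi_k$ by $\pi(x_k)$ costs at most $C(\eta/w)\sum\omega_k|\Delta e_k|$ and leaves exactly $\int\lambda u'\bar e'$.

For the second part, note that $e-\tilde e=\ell_kS_k-\{F_\theta-F_\theta(x_{k-1})\}$ on $I_k$. Integration by parts gives
$$M\pi_k\ell_k-c_k=1-M\int_{I_k}(e-\tilde e)\pi'.$$
Its contribution is therefore at most $C\varepsilon^2/\eta+Cw^{-1}\int_J\omega|e-\tilde e|$. The third part contributes at most $C(\varepsilon^2/w)\sum\omega_kQ_k$.

The second term of (4.4) is $-V_j$, with an error at most $C(\varepsilon^2/w)\sum'\omega_k\xi_k$ by (4.1).

The third term of (4.4) equals
$$nP[\kappa\tilde u(A)e(A)]+\mathbb G[\kappa\tilde u(A)e(A)]-\sum_i\frac{\tilde u(A_i)e(A_i)^2}{F_\theta(A_i)^2F(A_i)}.$$
With probability tending to 1, all the $F(A_i)$ exceed $\delta/4$. Then (4.1) bounds the last two expressions by
$$C\varepsilon^2\Big(n\int_Je^2+\eta^{-1}{\sum}'\xi_km_k\Big).$$
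In the first expression we use (2.5). Replacing $\tilde u$ by $u$ costs at most $Cn\eta\varepsilon^2w^{-1}\int_J\omega|e|$. Then replacing $e$ by $\bar e$ costs at most $Cn\varepsilon^2\int_J\omega|e-\bar e|$.

Collecting terms,
$$\partial_u\Lambda=\langle u,\bar e\rangle-V_j+O_P(\eta^2/w).$$
Since $t_j$ is a knot, $\langle u,\bar e\rangle=e(t_j)$.

The error bounds involve $F$ only through the quantities in (4.7) and (4.8). It remains to check that these keep their orders under the shift $v=\varepsilon^{-1}\sum_lz_lu_l$, which leaves the shapes unchanged. We have
$$|\tilde v|\lesssim\varepsilon\omega,\qquad |\Delta v_k|\lesssim\eta\varepsilon\omega_k/w.$$
Since $\varepsilon\le\eta$, all the bounds other than the one on $\sum\omega_kQ_k$ persist.

By (4.6) and (4.7), $\max_k\eta\omega_k/p_k=O_P(1)$. Hence $\max_k|\Delta v_k|/p_k=o_P(1)$, and the shifted function is a distribution function with probability tending to 1. Moreover $1/p_k\lesssim Q_k/\eta$, so
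$$M(\Delta v_k)^2/p_k\lesssim(\eta/w)Q_k.$$
The shifted $Q_k$ is thus at most $CQ_k$. ∎

### 5.3 Normality

Put
$$Z_j=\{e(t_j)-V_j\}/\sigma,\qquad \Sigma_n=\{u_j(t_l)/\sigma^2\}_{j,l}.$$
The matrix $\Sigma_n$ is symmetric. By part (a) and Lemma 1(iii), $\Sigma_n\to\Sigma$ in probability.

Condition on the data, $\theta$ and the shapes. Condition also on the affine space through the knot values that is spanned by $u_1,\dots,u_q$. The vector $Z$ is an affine coordinate on this space. Let $f$ be its conditional density.

A move by $\sigma^{-1}\sum_jz_ju_j$ changes $Z$ by $\Sigma_nz$. Integrating the expansion of Lemma 4 along segments therefore gives
$$\log\frac{f(Z+z)}{f(Z)}=-z^{\top}\Sigma_n^{-1}Z-\tfrac12z^{\top}\Sigma_n^{-1}z+o_P(1), \tag{5.2}$$
uniformly over bounded $z$.

For fixed $z$ we have $E\{f(Z+z)/f(Z)\}\le1$. Taking $z$ to be each coordinate vector and its negative in (5.2) shows that $Z=O_P(1)$.

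Fix a ball centered at the origin. By (5.2) and tightness, the ratio of $f$ to the $N(0,\Sigma)$ density is constant on that ball up to a factor $1+o_P(1)$. The expected mass of $f$ outside the ball is the probability that $Z$ lies outside it, which is small if the ball is large. Hence
$$\|f-N(0,\Sigma)\|_{TV}=o_P(1). \tag{5.3}$$

### 5.4 The Centering Statistic

Let $u_j^*$ be the deterministic function $u_j$ corresponding to $\theta=\theta^*$, and define
$$W_{n,j}=\sigma^{-1}\sum_i\frac{u_j^*(A_i)}{|A_i|}.$$
The summands are iid. They have mean zero by (2.4), and after scaling they are $O(\varepsilon)$. By (2.5) and Lemma 1(iii),
$$\operatorname{Cov}(W_{n,j},W_{n,l})=na(t)\sigma^2b\int e^{-|y-y_j|-|y-y_l|}\,dy+o(1).$$
Since $na(t)\sigma^2b=1/2$, this converges to $\widetilde\Sigma_{jl}$. Lindeberg's theorem gives $W_n\to N(0,\widetilde\Sigma)$.

Next,
$$V_j-\sigma W_{n,j}=\mathbb G\Big[\frac{(u_j-u_j^*)(A)}{F_\theta(A)}\Big]-\mathbb G\Big[\frac{u_j^*(A)\rho(A)}{|A|F_\theta(A)}\Big]. \tag{5.4}$$
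Fix $\zeta\in(0,1)$, and partition $J$ into intervals $I$ of length comparable to $\zeta w$. Then $(n|I|)^{1/2}\asymp\zeta^{1/2}/\varepsilon$.

By part (a) and Lemma 1,
$$\|u_j-u_j^*\|_I\lesssim\{\zeta+o_P(1)\}\,\varepsilon^2\sup_I\omega$$
uniformly in $I$. Also $\sum_I\sup_I\omega\lesssim1/\zeta$. By (4.1), the first term of (5.4) is $\{\zeta+o_P(1)\}\zeta^{-1/2}O_P(\varepsilon)$.

Lemma 2 gives $\sum_I\|\rho\|_I^2\lesssim\{\zeta+o(1)\}w$, and $\|u_j^*\|\lesssim\varepsilon^2$. By (4.1) and the Cauchy–Schwarz inequality, the second term is $\zeta^{1/2}O_P(\varepsilon)$. Both $O_P$ bounds are uniform in $\zeta$, so letting $\zeta\to0$ gives $V_j=\sigma W_{n,j}+o_P(\varepsilon)$.

Finally, $F(t_j)-t_j=e(t_j)+\rho(t_j)$. Lemma 2 and part (a) now yield
$$F(t_j)-t_j=\sigma Z_j+\sigma W_{n,j}+\beta w^2+o_P(\varepsilon+w^2), \tag{5.5}$$
where the remainder is a function of the data and $\theta$ alone.

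If $M=O(n^{3/5})$, then $w^2=O(\varepsilon)$. The remainder then shifts the conditional law in (5.3) by $o_P(1)$, which is negligible in total variation. Averaging over the conditioning variables other than the data proves (b). If $M/n^{3/5}\to\infty$, then $\varepsilon=o(w^2)$, and (5.5) proves (c). ∎

## 6 Performance of the Intervals

Table 1 summarizes the role of the precision parameter.

| Precision | Error of the posterior median | Limiting coverage of the 95% interval |
|---|---|---|
| $n^{1/3}\ll M\ll n^{3/5}$ | order $(Mn)^{-1/4}$ | 0.994 |
| $M\sim cn^{3/5}$ | order $n^{-2/5}$ | given by Corollary 1(b) |
| $n^{3/5}\ll M\ll n$, $\beta\ne0$ | $\{\beta+o_P(1)\}M/n$ | 0 |

Table 1: Behavior at an interior point under (A1) and (A2).

One simple choice is $M=n^{1/2}$ with nominal level $2\Phi(1.96/\sqrt2)-1\approx0.834$. This gives an asymptotically exact 95% confidence interval of length of order $n^{-3/8}$. The Gibbs samplers of Doss and Huffer (2003) apply with $\nu$ restricted to a compact set, and only the reported quantiles change.

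The same level serves for a quantile of $F_0$ inside the inspection range, obtained by inverting the pointwise limits, since the coverage event is the same. It also serves for the difference at a fixed time between two independent groups with independent priors, each satisfying the hypotheses of Corollary 1(a). The reason is that the posterior variances add and the sampling variances add, so their ratio remains 2.

Theorem 1(a) also describes how the parametric family is used where there are no data. On the original time scale, let $s_2$ be the end of the inspection range and let $s>s_2$. Given $\theta$, the ratio $\{1-F(s)\}/\{1-F(s_2)\}$ keeps its beta prior, whose variance is $O(1/M)$. If $H_\theta(s)$ is continuous in $\theta$, the posterior of $1-F(s)$ therefore concentrates at
$$\{1-F_0(s_2)\}\,\frac{1-H_{\theta^*}(s)}{1-H_{\theta^*}(s_2)}.$$
When $F_0=H_{\theta_0}$ for some $\theta_0\in\Theta$, (A2) forces $\theta^*=\theta_0$, and this extrapolation is consistent.

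Our results are asymptotic and pointwise, and they concern a deterministic choice of $M$. They do not cover inspections that can be arbitrarily close together. They also do not determine the coverage when $M=O(n^{1/3})$, or when $M\gg n^{3/5}$ and $\beta=0$.
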